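# Exact Fusion of Three Bayes Nets Is EXP-Complete, Even at Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

When several authors model overlapping sets of variables, the first question about a compromise is whether one is needed: does a single distribution have every author's Bayes net as a marginal? This paper classifies that question by the pattern of overlap. If the pattern is acyclic and the combined moral graph has bounded treewidth, the question is decidable in polynomial time. For every cyclic pattern, the smallest of which has three authors, it is EXP-complete. This holds even when each net is a forest, each variable has boundedly many values, and the union of the nets is a DAG of bounded treewidth. On such nets, deterministic algorithms unconditionally need time exponential in the number of variables. If variables may have polynomially many values, it is PSPACE-complete, on graphs of the same kind, just to tell nets that agree perfectly from nets that are nearly certain of jointly impossible events.

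## 1 INTRODUCTION

The cost of working with a Bayes net is usually read off its graph: if the graph has small treewidth, inference is cheap. Matzkevich and Abramson [13] brought the graphical approach to models with several authors. They showed how to fuse overlapping directed acyclic graphs (DAGs) into one structure from which each author's graph can be recovered, up to arc reversals. That structure was meant to carry a *prior compromise*, a common distribution adopted before any evidence arrives. They left the probabilities for later work.

The probabilistic counterpart of their requirement is that each author's *distribution* be recoverable from the common one. A compromise that alters some author's opinions, when all of them could have been kept, has lost information needlessly.

Later work on consensus has mostly asked other questions. Peña [14] proved that finding a smallest consensus structure is NP-hard. Pennock and Wellman [15] showed that natural pooling rules destroy shared independences. Li [11] proved that the independences implied by two structures are undecidable, in a setting with no given probabilities and no bound on the domains.

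The existence of a distribution with given marginals has its own literature. Vorob'ev [20] found that pairwise agreement guarantees a common extension exactly when the overlaps are acyclic. For arbitrarily many explicit tables, the problem is NP-complete [16]. For a fixed number of explicit tables, it is a linear program of polynomial size. Atserias and Kolaitis [1] proved that its integer version is polynomial for acyclic patterns and NP-complete for all others. Emerson [5] proved PSPACE-completeness for the compatibility of two conditional distributions given by circuits. Richardson, Halpern and De Sa [17] came closest to our setting. They showed that bounded treewidth makes it tractable to measure the inconsistency of a collection of conditional probability tables.

These results might suggest that a thin consensus graph makes the probabilities manageable too. We show that it does not. Call a distribution with every author's net as a marginal a *fusion*.

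1. For an acyclic overlap pattern and bounded treewidth, the existence of a fusion is decidable in polynomial time. This follows easily from Vorob'ev's theorem. For **every** cyclic pattern the problem is EXP-complete, even for forests with bounded domains whose union is a DAG of bounded treewidth. For these nets its deterministic complexity is $2^{\Theta(N)}$ in the number $N$ of variables (Theorem 2).
2. For every cyclic pattern, with the same restrictions on the graphs but domains of polynomial size, it is PSPACE-complete to distinguish nets that have a fusion from nets for which every compromise has summed total variation error at least $1-\varepsilon$ (Theorem 3).
3. Three such forests with bounded domains can be hard to fuse even when a fusion is known to exist. A query on boundedly many variables can have the same answer in every fusion and be EXP-hard. Also, every Bayes net with rational entries that represents a fusion can need $2^{\Omega(N)}$ bits (Theorem 4).

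The hard nets have some deterministic tables. The bounds on treewidth and domain size are constants that we have not tried to minimize.

## 2 AGREEMENT AND COMPROMISE

Author $i$, for $0\le i<k$, supplies a Bayes net over a set $V_i$ of finite-valued variables. Its tables are explicit and rational, and its distribution is $P_i$. A *fusion* is a distribution $Q$ on $\bigcup_iV_i$ with $Q|_{V_i}=P_i$ for every $i$. We do not require $Q$ to factor over any graph. The *discord* of the nets is the least error that a compromise can achieve:

$$\Delta=\min_Q\sum_i d(Q|_{V_i},P_i),$$

where $d$ is total variation distance. A fusion exists exactly when $\Delta=0$.

Three binary variables suffice to show that matching nets is more demanding than matching their tables.

| author | graph | probabilities |
|---|---|---|
| 0 | $A\to B$ | $A$ is fair, and $B=A$ with probability $\theta$ |
| 1 | $B\to C$ | $B$ is fair, and $C=B$ with probability $\theta$ |
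| 2 | $A$ and $C$, no arc | both are fair |

The union is the chain $A\to B\to C$, and the obvious Markov chain reproduces every table. Author 2, however, also says that $A$ and $C$ are independent. In a fusion, the events $A\ne B$ and $B\ne C$ each have probability $1-\theta$, and exactly one occurs with probability $1/2$. Both therefore occur with probability $3/4-\theta$, and neither with probability $\theta-1/4$. It follows that a fusion exists exactly when $1/4\le\theta\le3/4$. The Markov chain is a fusion only when $\theta=1/2$.

An author's missing arcs are thus constraints, and they need not be local in the union graph. By declaring many small components mutually independent, an author imposes exponentially many linear equations on $Q$. The next section uses those equations to carry out a computation.

## 3 PROBABILISTIC FUSION

### 3.1 PRELIMINARIES

The first definitions describe the nets.

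- An *overlap pattern* is a hypergraph $H$ with one hyperedge $E_i$ for each author. Nets *follow* $H$ if its vertices can be given disjoint, possibly empty blocks of variables, so that $V_i$ consists of the blocks of $E_i$ and of variables private to author $i$.
- $H$ is *acyclic* if its hyperedges can be ordered so that each one after the first meets the union of its predecessors inside a single predecessor. Otherwise it is *cyclic*. We use the following fact [1, Theorem 1 and Lemma 3]. Every cyclic $H$ has a set $U$ of $h\ge3$ vertices such that the maximal sets among the $E_i\cap U$ are either the edges of a cycle through $U$ or all $(h-1)$-subsets of $U$.
- The *joint width* of the nets is the treewidth of the union of their moral graphs.
- Nets are *$c$-narrow* if two conditions hold. First, each net is a forest of stars, with arcs directed away from centers that are private to its author. Second, all the variables can be arranged in a sequence of layers of size at most $c$, with every arc inside a layer or between consecutive layers.

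The union of $c$-narrow nets is a DAG, so topological fusion needs no arc reversal. In this DAG, each node and its parents lie in three consecutive layers. Its moral graph therefore has treewidth less than $3c$, and the joint width is no larger.

The remaining definitions belong to the reduction. Throughout, $F$ is a finite field of characteristic 2, whose elements we call letters.

- A *scanner* of order $o$ and length $\ell$ is a list of sets $\rho_1,\dots,\rho_\ell\subseteq F^o\times F^3\times F^o$. It *accepts* $(y_0,y_1,y_2)\in(F^\ell)^3$ if there are $s_0,\dots,s_\ell\in F^o$ with
$$(s_{j-1};\ y_0[j],y_1[j],y_2[j];\ s_j)\in\rho_j\quad\text{for all }j.$$
Thus it reads three strings once, in step, with $o$ letters of memory. It may guess, and its rule may depend on the position.
- An *$\varepsilon$-coupling* of $R\subseteq(F^\ell)^3$ is a distribution on $R$ whose three marginals are each within distance $\varepsilon$ of uniform.
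- A *balance system* is a finite list of equations. Each side is a possibly empty sum of terms, and each term is an unknown or the constant 1. The *error* of an assignment is the sum of $|\text{left side}-\text{right side}|$ over all equations.
- Each occurrence of a term is a *port*. Ports are named by distinct strings in $F^\ell$. We fix a permutation $\sigma$ that cycles through the ports of each unknown and fixes each constant port.
- The *relation* of a balance system contains two kinds of triples. There is an *idle* triple $(u,u,u)$ for every string $u$ that is not a constant port. There is an *active* triple $(u,\sigma u,u')$ whenever $u$ and $u'$ are ports on opposite sides of one equation.

### 3.2 INFORMAL STATEMENT

The reduction has three stages.

First, a computation is written as an exponentially large balance system. The system is so regular that a scanner can recognize its relation. That large graphs described by small automata remain hard is a familiar phenomenon [7]. For the approximate problem, the equations must resist small errors, and we obtain them from the protocol of Shamir and Shen [18, 19]. Liu [12] recently used that protocol to show that it is PSPACE-hard to decide whether a sampler's output can be made nearly uniform, and deduced that QIP(2) = PSPACE. That is the closest precedent for this stage. We give a separate proof because we need three fixed marginals and very little memory.

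Second, solutions of the system are identified with couplings of its relation. The value of a term is the probability that its port is active. Uniformity of the second string forces the ports of an unknown to agree, and uniformity of the third forces the equations to hold. This adapts the ring gadget for three-dimensional matching [8]. De Loera and Onn [4] proved a related universality theorem for explicit three-way tables.

Third, the authors enforce the scanner. They cannot simply state the distribution of its run, because finding that distribution is the hard problem. We therefore split each step of the run into three random shares and show each author only two. Together the authors verify the run. Separately, each sees independent small pieces whose distribution is known in advance. This use of simulatable views comes from secure computation [6, 9], and it has a counterpart for quantum marginals [2]. The checks below are arranged so that every net is a forest and the union stays narrow.

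### 3.3 THE ALGORITHM

**algorithm BUILD_NETS**

**INPUT:** A scanner of fixed order $o$, and a fixed cyclic pattern $H$.

**OUTPUT:** Narrow nets that follow $H$.

Let $G=F^o\times F^3\times F^o$. We may assume that no $\rho_j$ is all of $G$, by adding a memory letter that must be zero. For $z\in G$, let $\mathrm{let}_i(z)$ be the letter of $z$ that belongs to $y_i$. Identify $G$ with a field of the same size, and let $\Pi$ be its group of maps $z\mapsto\alpha z+\beta$ with $\alpha\ne0$. A uniform element of $\Pi$ sends any two distinct points to a uniform pair of distinct points.

1. For each $j$ and each $\bar z\in G\setminus\rho_j$, create a *station* with *forbidden value* $\bar z$. Arrange the stations in a line, in order of $j$. The first station for each $j$ is a *reporting* station.

2. Join consecutive stations by a *link* with two additive maps $L,L':G\to G$. If the stations have the same $j$, both maps are the identity. Otherwise $L$ extracts the final memory and $L'$ the initial memory, each padded with zeros.

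3. Create three blocks of variables $X_0,X_1,X_2$. A variable's subscript names its block, and subscripts are taken modulo 3.
   - Each station has *shares* $z_0,z_1,z_2\in G$, a map $\pi_0\in\Pi$, and variables $b_1,b_2\in G$.
   - Each link has variables $p_0,p_0',p_1,p_1',p_2\in G$.
   - Each reporting station has *reports* $r_0,r_1,r_2\in F$.

4. Let author $i\in\{0,1,2\}$ see $X_i\cup X_{i+1}$ and perform the checks below. In a link, $z_i$ belongs to the earlier station and $z_i'$ to the later one. Let $P_i$ be uniform on the assignments that pass author $i$'s checks.

| | author 0 | author 1 | author 2 |
|---|---|---|---|
| station | $b_1=\pi_0(z_0+z_1+\bar z)$ | $b_1\ne b_2$ | $b_2=\pi_0(z_2)$ |
| link | $p_0+p_1=L(z_0+z_1)$ and $p_0'+p_1'=L'(z_0'+z_1')$ | $p_1+p_1'+p_2=L(z_2)$ | $p_0+p_0'+p_2=L'(z_2')$ |
| report | $r_0=\mathrm{let}_2(z_1)$ | $r_1=\mathrm{let}_0(z_2)$ | $r_2=\mathrm{let}_1(z_0)$ |

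5. Transfer these distributions to $H$. Take $U=\{0,\dots,h-1\}$ as in Section 3.1, and give the other vertices empty blocks.
   - *Cycle.* Put $X_0$ at vertex 0, $X_1$ at vertex 1, and a copy of $X_2$ at each other vertex. The edges $\{0,1\}$, $\{1,2\}$ and $\{h-1,0\}$ receive $P_0$, $P_1$ and $P_2$. Each other edge says that its two copies are equal and uniform.
   - *All $(h-1)$-subsets.* Put $X_i$ at vertex $i$ for $i\le2$. Regard each variable's domain as a cyclic group. Give the variable a *key* in that group at each vertex $j\ge3$, and replace it by its sum with its keys. An author who sees all keys says that they are uniform and that, independently of them, the unmasked variables have the appropriate law $P_i$. Every other author says that the visible variables are independent and uniform.

   Each remaining author's variables lie within those of an author already treated, and receive the corresponding marginal.

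6. Each distribution is now a product over small sets of variables, called *cells* (see Lemma 2 and Theorem 1). For each cell, create a private center whose values are the cell's assignments and whose prior is the cell's distribution. Make the cell's variables deterministic children of that center.

**end BUILD_NETS**

### 3.4 PROOF OF CORRECTNESS

We begin with the passage between equations and couplings. Write $M=|F|^\ell$.

**Lemma 1** *Let $R$ be the relation of a balance system in which each unknown has at most $K\ge1$ ports.*

*(a) If the system has a solution in $[0,1]$, then $R$ has a $0$-coupling.*

*(b) Every $\varepsilon$-coupling yields a nonnegative assignment with error at most $10K\varepsilon M$. When $\varepsilon=0$, the term at port $u$ has value $M\cdot\Pr(y_0=u\text{ and the triple is active})$.*

*Proof:*

(a) Let $\beta(u)$ be the value of the term at port $u$, and let $\beta(u)=0$ for other strings. Choose $u$ uniformly. With probability $1-\beta(u)$, output $(u,u,u)$. Otherwise output $(u,\sigma u,u')$, drawing $u'$ from the opposite side with probability proportional to $\beta(u')$.

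The second string is uniform because $\beta(\sigma u)=\beta(u)$. The two sides of each equation have equal totals, so active triples give the third string the value $u'$ with probability $\beta(u')/M$. Idle triples add $(1-\beta(u'))/M$. The third string is therefore uniform too.

(b) Let $\mu_0,\mu_1,\mu_2$ be the marginals, and put $\beta(u)=M\cdot\Pr(y_0=u,\text{ active})$. For each port $u$, and each equation with left ports $A$ and right ports $B$,

$$M(\mu_1-\mu_0)(\sigma u)=\beta(u)-\beta(\sigma u),\qquad M(\mu_2-\mu_0)(A)=\beta(B)-\beta(A).$$

Any two marginals are within $4\varepsilon$ in $\ell_1$ norm. Hence $\sum_u|\beta(u)-\beta(\sigma u)|$ and $\sum_{(A,B)}|\beta(A)-\beta(B)|$ are each at most $4\varepsilon M$. A constant port has $\beta(u)=M\mu_0(u)$, so the sum of $|\beta(u)-1|$ over constant ports is at most $2\varepsilon M$.

Give each unknown the value of $\beta$ at one of its ports. Replacing $\beta$ by this value at its other ports makes changes totalling at most $4K\varepsilon M$ over all unknowns. The error is thus at most $(4K+6)\varepsilon M\le10K\varepsilon M$. When $\varepsilon=0$, nothing changes. □

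The next two lemmas concern the three distributions of step 4.

**Lemma 2** *Each $P_i$ is a product over cells, one for each station, and each cell contains only variables of that station and its links. Under $P_i$:*

- *the visible shares are independent and uniform;*
- *given those shares, the other variables of each check are uniform among its solutions, independently across checks;*
- *the reports $r_{i+1}$ are uniform and independent of everything else.*

*Moreover, each of $X_i$ and $X_{i+1}$ has a uniform marginal.*

*Proof:*

Count author 0's two link equations as separate checks. Each check then mentions shares of at most one station, and no variable other than a share occurs in two checks of the same author. This gives the cells. The number of solutions of a check does not depend on the shares, and $r_{i+1}$ occurs in none of author $i$'s checks. This gives the three listed properties.

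For the last claim, fix the visible shares. In a uniform solution of a station or link check, the variables from either one of the two blocks are uniform. The reports $r_{i+1}$ are uniform as well. Finally, $r_i$ is a letter of the uniform share $z_{i+1}$, which does not belong to $X_i$. □

Author $i$ can form a string $\hat y_i\in F^\ell$, whose $j$th letter is $\mathrm{let}_i(z_i+z_{i+1})+r_{i+1}$ at the $j$th reporting station. By Lemma 2, $\hat y_i$ is uniform under $P_i$.

**Lemma 3** *Let $R$ be the relation accepted by the scanner.*

*(a) If $R$ has a $0$-coupling, then $P_0,P_1,P_2$ have a fusion.*

*(b) Suppose that $\sum_i d(Q|_{X_i\cup X_{i+1}},P_i)\le\delta<1$. Under $Q$, conditioned on all checks passing, $(\hat y_0,\hat y_1,\hat y_2)$ is a $2\delta$-coupling of $R$.*

*Proof:*

(a) Draw $(y_0,y_1,y_2)$ from the coupling and choose an accepting run. Give every station for position $j$ the $j$th step of the run as its *secret* $z$. Then $z\ne\bar z$ at each station, and $L(z)=L'(z')$ at each link.

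Independently at each station, choose uniform shares with sum $z$. Choose all $\pi_0,p_0,p_0'$ independently and uniformly. Define the reports by their checks, and define the remaining variables by the checks of authors 0 and 2. Author 1's station and link checks then hold too.

Condition on all the shares. Authors 0 and 2 see independent uniform solutions of their station and link checks, by construction. At a station, author 1 sees the images under $\pi_0$ of the distinct points $z_0+z_1+\bar z$ and $z_2$. These form a uniform pair of distinct points. At a link, author 1 sees a uniform pair $(p_1,p_1')$ and the value of $p_2$ that the check requires. So for each author, these conditional laws depend only on the visible shares and agree with Lemma 2.

The shares visible to author $i$ are uniform and independent of the run. Since $y_i$ is uniform, the reports

$$r_{i+1}=y_i[j]+\mathrm{let}_i(z_i+z_{i+1})$$

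are jointly uniform and independent of those shares. Author $i$ therefore sees exactly $P_i$.

(b) Suppose that all checks pass, and put $z=z_0+z_1+z_2$ at each station. The station checks give $z_0+z_1+\bar z\ne z_2$, so $z\ne\bar z$. Adding the four equations of a link gives $L(z)=L'(z')$. Thus the stations for position $j$ have one common secret, that secret lies in $\rho_j$, and consecutive memories match. The report checks give $\hat y_i[j]=\mathrm{let}_i(z)$. Hence the triple is accepted.

Under $Q$, some check fails with probability at most $\delta$, so the conditioning moves $Q$ by at most $\delta$. Before the conditioning, each $\hat y_i$ was within $\delta$ of uniform. □

**Theorem 1** *For a fixed order and a fixed cyclic $H$, BUILD_NETS runs in time polynomial in $\ell$ and $|F|$. Its nets follow $H$ and are $c$-narrow for a constant $c$. They have at most $\ell|F|^{O(1)}$ variables, each with at most $|F|^{O(1)}$ values. If the accepted relation has a $0$-coupling, they have a fusion. If their discord is $\Delta<1$, the relation has a $2\Delta$-coupling.*

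*Proof:*

Make one layer from each station and the link that follows it. Each cell of Lemma 2 lies in two consecutive layers. In step 5, put copies and keys in the layer of their original variable. An author who can unmask a variable puts its keys in its cell. Two equal copies form a cell, and the other new variables form cells by themselves. Taking marginals preserves this product form. Put each center in the layer of one of its children. Layers and cells then have bounded size, which gives the structural claims and the running time.

A fusion of $P_0,P_1,P_2$ extends through step 5. For a cycle, copy $X_2$, which is uniform by Lemma 2. For the subsets, choose independent uniform keys. An author who lacks one key of every variable then sees only independent uniform values. The fusion extends through step 6 because each center is a function of its cell.

Conversely, take any distribution on the final variables, with total error $\delta$. Discard the centers. For the subsets, unmask the variables. This cannot increase the errors of the three relevant authors. For a cycle, retain the copy of $X_2$ at vertex 2. It differs from the last copy with probability at most the sum of the errors of the authors who assert equality. In either case we obtain a distribution with total error at most $\delta$ against $P_0,P_1,P_2$. Lemma 3 completes the proof. □

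### 3.5 COMPLEXITY

It remains to find hard balance systems with small scanners. Both of ours have the following form.

A *tableau* has finite sets $I$ of sites, $D$ of directions and $\Gamma$ of symbols, with a distinguished symbol $\mathsf{no}$. It has a set $\Lambda$ of functions $D\to\Gamma$, called labels, and an initial row $f_0:I\to\Gamma$. For $1\le t\le T$, each site $x$ has neighbors $x[t,d]\in I$ and an output map $\mathrm{out}_{t,x}:\Lambda\to\Gamma$. The *true label* at $(t,x)$ is $d\mapsto f_{t-1}(x[t,d])$, and $f_t(x)$ is its output. We require that:

- all true labels belong to $\Lambda$;
- $x[t,d]$ is uniform when $(x,d)$ is uniform;
- distinct labels differ on at least a fraction $\kappa>0$ of $D$.

The balance system of the tableau has unknowns $v(t,x,a)$ and $\lambda(t,x,g)$. For all $x,d,a$ and $1\le t\le T$, its equations are

$$v(0,x,a)=\begin{cases}1&\text{if }a=f_0(x),\\0&\text{otherwise,}\end{cases}\tag{1}$$

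$$\sum_{g:\,g(d)=a}\lambda(t,x,g)=v(t-1,x[t,d],a),\tag{2}$$

$$v(t,x,a)=\sum_{g:\,\mathrm{out}_{t,x}(g)=a}\lambda(t,x,g),\tag{3}$$

$$v(T,x,\mathsf{no})=0.\tag{4}$$

Here 0 is the empty sum. The *true assignment* gives 1 to the true symbols and labels, and 0 to all others.

A port's name consists of a *header*, followed by the level $t$ and site $x$ of its equation. The header records the type of equation, the side, and whichever of $d,a,g$ apply.

On the ports of $\lambda(t,x,g)$, the cycle $\sigma$ visits the equations (2) in order of $d$, and then (3). On the ports of $v(t,x,a)$, it starts at the left side of (1) or (3). It then visits that unknown's equations (2) at level $t+1$, in an order specified below, or its equation (4) if it has one. Each unknown has at most $|D|+1$ ports.

**Lemma 4** *The true assignment is the only nonnegative solution of (1)–(3). If a nonnegative assignment has error at most $\eta|I|$, then*

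$$\frac1{|I|}\sum_x v(T,x,f_T(x))\ \ge\ 1-(1+\kappa^{-T})\eta.$$

*Proof:*

Let $\eta_t|I|$ be the error in equations (1)–(3) at level $t$. Let $S_t$ be the average over $x$ of $\sum_a v(t,x,a)$, and let $W_t$ be the same average restricted to $a\ne f_t(x)$. By (1), $S_0\ge1-\eta_0$ and $W_0\le\eta_0$.

Sum (2) and (3) over $a$, and average over $x$ and $d$. This gives $S_t\ge S_{t-1}-\eta_t$.

Next sum (2) over $a\ne f_{t-1}(x[t,d])$ only, and average in the same way. The right side becomes $W_{t-1}$. The left side is at least $\kappa$ times the average weight of false labels. In (3), only false labels produce false symbols. Hence $W_t\le(W_{t-1}+\eta_t)/\kappa$.

It follows that $S_T\ge1-\eta$ and $W_T\le\kappa^{-T}\eta$, which proves the inequality. If (1)–(3) hold exactly, all false symbols and labels have weight 0. The true ones then have weight 1, by induction on $t$. □

**Lemma 5** *Fix a language decidable in time $2^{O(n)}$. From a word $\omega$ of length $n$, one can construct in polynomial time a scanner over $\mathbb F_2$, of bounded order and length $O(n)$, that accepts the relation of a tableau. The last row of the tableau contains $\mathsf{no}$ exactly when $\omega$ is outside the language. Such a scanner can also be constructed with equations (4) omitted.*

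*Proof:*

Use a one-tape machine that starts with its head at cell 0. The tape is blank except for a marker at the cell $m$ whose binary numeral is $1\omega$. The machine recovers $\omega$ by counting and then decides it, in $2^{O(n)}$ steps altogether. It halts on a blank and stays there.

Choose $b=O(n)$ so that $T=2^b-1$ steps and a circular tape $I=\mathbb Z/2^b$ suffice. A symbol records a cell's content, together with the state if the head is there. Let $\mathsf{no}$ be the rejecting head on a blank. Take $D=\{-1,0,1\}$, $x[t,d]=x+d$ and $\Lambda=\Gamma^D$. The output map is the machine's local rule, extended arbitrarily to windows that never occur. Then $\kappa=1/3$. Order the ports of each $v$ in (2) by $d$.

Headers have bounded length. Write $t$ and $x$ in binary, with the lowest digit first. Whether a string $u$ is a port depends only on its header and on the tests $t=0$, $t=1$, $t=T$, $x=0$ and $x=m$. The same data determine the header of $\sigma u$ and the bounded amounts by which $\sigma$ changes $t$ and $x$. Ports of the same equation have the same $t$ and $x$.

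A scanner can therefore store the three headers and guess the outcomes of the tests. It verifies the tests and additions digit by digit, using boundedly many flags and carries. The digits of $m$ are built into its position-dependent rules. □

**Lemma 6** *From a quantified Boolean formula, one can construct in polynomial time a scanner of bounded order, over a field of polynomial size $q$, that accepts the relation of a tableau with*

$$|D|=q,\qquad \kappa^{-T}\le2,\qquad M\le q^{O(1)}|I|.$$

*The last row is entirely $\mathsf{no}$ if the formula is false, and contains no $\mathsf{no}$ if it is true.*

*Proof:*

We may assume that the formula is closed and prenex, has $m$ variables, and has a matrix of clauses on at most three distinct variables each. Take $\Gamma=D=F$, $I=F^m$, $\mathsf{no}=0$ and $f_0=1$. The labels are the polynomials of degree at most 2.

Step $t$ has an index $i=i(t)$, and $x[t,d]$ is $x$ with $x_i$ replaced by $d$. The output is one of the following.

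| step | $\mathrm{out}_{t,x}(g)$ |
|---|---|
| clause $C$ (with $i=1$) | $C(x)\,g(x_i)$ |
| $\forall x_i$ | $g(0)g(1)$ |
| $\exists x_i$ | $1-(1-g(0))(1-g(1))$ |
| linearize $x_i$ | $(1-x_i)g(0)+x_ig(1)$ |

Here $C(x)$ is the multilinear polynomial that agrees with the clause on Boolean points. Process all the clauses, and then the quantifiers from the inside out. After each of these steps, linearize all $m$ variables.

A clause or quantifier step turns a multilinear polynomial into one of degree at most 2 in each variable. Linearization reduces one degree to at most 1, raises no other, and preserves the values at Boolean points. Thus all true labels lie in $\Lambda$. The final polynomial is multilinear and equals the formula's truth value on $\{0,1\}^m$, so it equals that value everywhere.

Let $q$ be the least power of 2 that is at least $4T$. Distinct labels agree at no more than two points, so we may take $\kappa=1-2/q$. Then $\kappa^T\ge1/2$. The header and $t$ occupy boundedly many letters, which gives the bound on $M$.

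Order the ports of $v(t,x,a)$ in (2) by coordinate $i(t+1)$ of their sites. Call a coordinate *special* at level $t$ if it is $i(t)$, is $i(t+1)$, or occurs in the clause of step $t$. There are at most five. The header, the level and the special coordinates determine whether a string is a port. They also determine the action of $\sigma$, which changes no other coordinate.

The scanner stores the three headers and levels. In each string, it also stores the coordinates that are special for the level of $y_0$. It checks that the strings agree everywhere else, and it decides from the stored letters at the end. □

**Theorem 2** *Fix an overlap pattern $H$.*

*(a) If $H$ is acyclic, then for every fixed $w$, the existence of a fusion is decidable in polynomial time for nets that follow $H$ and have joint width at most $w$.*

*(b) If $H$ is cyclic, there is a constant $c$ such that the problem is EXP-complete for $c$-narrow nets that follow $H$ and have at most $c$ values per variable. Up to factors polynomial in the input length, instances with $N$ variables can be decided in time $2^{O(N)}$. For some $\alpha>0$, no deterministic algorithm decides them in time $2^{\alpha N}$ times such a factor.*

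*Proof:*

(a) It is necessary that every two authors agree on their shared variables. It is also sufficient, by Vorob'ev's argument. Take the authors in the order given by acyclicity. Draw each author's new variables from that author's distribution, conditioned on the variables already drawn. The conditioning variables all belong to one earlier author, so they have the right marginal.

To test agreement on $S=V_i\cap V_j$, expand

$$\sum_{x_S}\bigl(P_i(x_S)-P_j(x_S)\bigr)^2.$$

Each resulting sum is a sum of products of the tables of two nets, with separate copies of the variables outside $S$. Doubling the bags of a tree decomposition shows that its graph has treewidth at most $2w+1$. Variable elimination evaluates it exactly in polynomial time.

(b) A fusion is a feasible point of a linear program with one unknown for each joint assignment. This gives membership in EXP for arbitrary nets, and the bound $2^{O(N)}$ for bounded domains.

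For hardness, fix a language that is EXP-hard and decidable in time $2^{O(n)}$, but not in time $O(2^n)$. One can take the disjoint union of a padded EXP-complete language and a language supplied by the time hierarchy theorem. Apply Lemma 5 and then BUILD_NETS. The resulting nets have bounded domains and $N=O(n)$ variables.

If the word is in the language, the true assignment satisfies (1)–(4), and Lemma 1 and Theorem 1 give a fusion. Conversely, a fusion gives a $0$-coupling and hence a nonnegative solution. By Lemma 4 this is the true assignment, so (4) implies that the word is in the language.

Finally, choose $\alpha$ so that $\alpha N\le n/2$. An algorithm with the stated running time would decide the language in time $O(2^n)$. □

The inconsistent nets of Theorem 2 may have very small discord. The next theorem shows that large disagreements are also hard to detect.

**Theorem 3** *For every cyclic $H$ there is a constant $c$ with the following property. For each fixed $0<\varepsilon<1$, distinguishing $\Delta=0$ from $\Delta\ge1-\varepsilon$ is PSPACE-complete for $c$-narrow nets that follow $H$, with domain sizes allowed to grow polynomially. In the hard instances of the second kind, each author assigns probability at least $1-\varepsilon/k$ to some event, and these events cannot all occur.*

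*Proof:*

Apply Lemma 6 and BUILD_NETS. If the formula is true, there is a fusion, as before.

Suppose that it is false and that $\Delta<1$. Theorem 1 and Lemma 1 give a nonnegative assignment with error at most $\eta|I|$, where $\eta=20(q+1)\Delta M/|I|$. The average of $v(T,x,\mathsf{no})$ is at least $1-3\eta$ by Lemma 4, and at most $\eta$ by (4). Hence $\eta\ge1/4$. Whether or not $\Delta<1$, we conclude that

$$\Delta\ \ge\ \gamma:=\frac{|I|}{80(q+1)M}\ \ge\ q^{-O(1)}.$$

By the minimax theorem, there are $[0,1]$-valued functions $\varphi_i$ of the variables $V_i$ such that every joint assignment $x$ satisfies

$$\sum_i\varphi_i(x)\ \ge\ \sum_i\mathbb E_{P_i}\varphi_i+\gamma.$$

Replace each net by $J$ independent copies. Placing the copies end to end preserves narrowness, and fusions are preserved as well. Let $A_i$ be the event that the average of $\varphi_i$ over the copies is less than $\mathbb E_{P_i}\varphi_i+\gamma/k$. No assignment lies in every $A_i$. By Hoeffding's inequality, author $i$ gives $A_i$ probability at least $1-e^{-2J\gamma^2/k^2}$. This is at least $1-\varepsilon/k$ for a polynomial $J$. Under any compromise, the probabilities of the complements of the $A_i$ sum to at least 1. The new discord is therefore at least $1-\varepsilon$.

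For membership, we approximate the discord of arbitrary nets in polynomial space. The method is a standard use of multiplicative weights (compare [10]). In round $s$, let $Q^s(x)$ be proportional to $e^{-\xi\,n_s(x)}$, where $n_s(x)$ is the total loss of $x$ in earlier rounds. Let $A_i^s$ be the set of assignments to $V_i$ on which $Q^s|_{V_i}$ exceeds $P_i$. The loss of $x$ in this round is the number of events $A_i^s$ that contain it.

Subtract $\sum_iP_i(A_i^s)$ from the expected loss. Under $Q^s$, the result is $\delta_s=\sum_id(Q^s|_{V_i},P_i)$, which is at least $\Delta$. Under an optimal compromise, it is at most $\Delta$. The regret bound [3, Theorem 2.2] says that with $Z$ alternatives, $S$ rounds and losses in $[0,k]$, the average expected loss exceeds that of the best fixed alternative by at most $\ln Z/(\xi S)+\xi k^2/8$. Taking the alternatives to be the joint assignments gives

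$$\Delta\ \le\ \frac1S\sum_s\delta_s\ \le\ \Delta+\frac{\ln Z}{\xi S}+\frac{\xi k^2}{8}.$$

Take $e^{-\xi}=1-1/B$ for an integer $B$. Polynomial values of $B$ and $S$ give any desired constant accuracy.

The distributions $Q^s$ need not be stored. Each $\delta_s$, and membership in each $A_i^s$, is computed by enumerating assignments and adding rationals with a common denominator of polynomial length. The computation makes recursive calls only to earlier rounds. The recursion has depth $S$ and uses polynomial space at each level. □

For three authors, this gap is essentially as wide as pairwise agreement allows. By Lemma 2, any two of the three nets agree on their shared block and so have a fusion. Ignoring the third author then gives $\Delta\le1$. Thus it is PSPACE-hard to tell whether all three authors can be satisfied exactly, or whether discarding one of them is nearly optimal.

## 4 AN EXAMPLE

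Consider the balance system $a=b$, $a+b=1$. Number its five ports from left to right, so that $\sigma=(1\;3)(2\;4)$ and port 5 is constant. With three-bit names, three strings remain unused. The active triples are

$$(1,3,2),\quad(2,4,1),\quad(3,1,5),\quad(4,2,5),\quad(5,5,3),\quad(5,5,4).$$

The only $0$-coupling gives probability $1/16$ to each of these and to each of the idle triples at ports 1 through 4. It gives $1/8$ to the idle triple at each unused string. Given that the first string is a port of $a$, the triple is active with probability $1/2$. The three uniformity requirements have thus forced a division by two.

A scanner can describe exponentially many such divisions. This gives the first part of our last theorem.

**Theorem 4** *For some constant $c$, the following statements hold for triples of $c$-narrow nets that have a fusion and have at most $c$ values per variable.*

*(a) There are such triples with $O(n)$ variables for which every Bayes net representing a fusion needs at least $2^n-1$ bits. This holds for any topology and any number of hidden variables, provided that the entries are written as fractions of binary integers.*

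*(b) It is EXP-hard to decide whether a given event on boundedly many variables has probability zero, even under the promise that its probability is the same in every fusion.*

*Proof:*

(a) Let $T=2^n-1$, and take the equations

$$a_0=1,\qquad a_t=b_t,\qquad a_t+b_t=a_{t-1}\qquad(1\le t\le T).$$

Their only solution has $a_t=2^{-t}$. Name each port by a bounded header and the binary numeral of $t$. The ports of an unknown have levels that differ by at most 1. As in Lemma 5, the relation therefore has a scanner over $\mathbb F_2$ of bounded order and length $O(n)$.

Apply BUILD_NETS with the triangle as its pattern. The nets have a fusion. By Lemmas 3(b) and 1(b), every fusion gives some event probability exactly $2^{-T}/M$. In a Bayes net written with $B$ bits, every positive probability is at least the reciprocal of the product of all the denominators, and hence at least $2^{-B}$. Thus $B\ge T$.

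(b) Use Lemma 5 with the language of Theorem 2, omitting equations (4). A fusion now always exists. Consider the event that $\hat y_0$ has the header of a left port of (3) with $a=\mathsf{no}$, and that $\hat y_2$ has a different header. It involves only boundedly many variables. By Lemmas 3(b), 1(b) and 4, its probability in every fusion is $1/M$ times the number of occurrences of $\mathsf{no}$ in rows 1 through $T$. This is zero exactly when the word is in the language. □

## 5 SUMMARY

Combining Bayes nets involves both their graphs and their probabilities. This paper has shown that the second task can be intractable when the first is trivial. Three forests can have an acyclic union of bounded treewidth, and agree wherever two of them overlap, while deciding whether all three agree takes exponential time. The same difficulty arises for every cyclic pattern of overlap and, at bounded treewidth, for no acyclic one.

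This limits what can be asked of a prior compromise. Suppose that a rule preserves every author's distribution whenever that is possible. By Theorem 4, its answers to queries cannot always be computed in deterministic polynomial time, and its output cannot always be written as a rational Bayes net of polynomial size. An efficient rule must restrict its inputs further, for example to acyclic overlaps, or sometimes alter opinions that were never in conflict.

Three questions remain open here. What is the least joint width at which exact fusion is hard? Does exact hardness persist when all tables are strictly positive? Does Theorem 3 hold with bounded domains?
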